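\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\wt}{\widetilde}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\title{Accelerated Lagrangian methods for convex programs:\\
non-ergodic convergence rates from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia and Li obtained non-ergodic convergence rates for a family of
Lagrangian-based methods with one, two or many blocks: $O(1/k)$ for convex
objectives, and $O(1/k^2)$ under strong convexity or a Lipschitz gradient.
We derive all of these rates from one inequality for the augmented
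Lagrangian. The proof needs neither the primal-dual variational inequality
nor the block matrices of the prediction-correction framework. Its main
observation is that back substitution becomes a convex combination when it is
written in tail sums. In the Lipschitz gradient case the proof works under a
weaker condition on the penalty parameter, and this condition is sharp.
\end{abstract}

\section{Introduction}
We consider the convex program
\begin{equation}\label{P1}\tag{P1}
\min\{f(x):\ Ax=b\},
\end{equation}
where $f$ is a closed proper convex function on $\mathbb R^n$,
$A\in\mathbb R^{l\times n}$ and $b\in\mathbb R^l$. We also consider its
two-block form
\begin{equation}\label{P2}\tag{P2}
\min\{f(x)=f_1(x_1)+f_2(x_2):\ Ax=A_1x_1+A_2x_2=b\}
\end{equation}
and, for $m\ge2$, its multi-block form
\begin{equation}\label{P3}\tag{P3}
\min\Big\{f(x)=\sum_{i=1}^mf_i(x_i):\ Ax=\sum_{i=1}^mA_ix_i=b\Big\}.
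\end{equation}
Each $f_i$ is closed, proper and convex. We set $m=1$ for \eqref{P1} and $m=2$
for \eqref{P2}.

The standard methods for \eqref{P1} and \eqref{P2} are the augmented Lagrangian
method \cite{Hes} and the alternating direction method of multipliers (ADMM)
\cite{GM}. The direct extension of ADMM to \eqref{P3} can diverge \cite{CHYY},
whereas the variant with Gaussian back substitution of He, Tao and Yuan
\cite{HTY} converges. He and Yuan \cite{HY} proved an $O(1/k)$ rate for the
averaged iterates of ADMM by means of a variational inequality.

For the last iterate, Li and Lin \cite{LL} obtained an $O(1/k)$ rate by adding
Nesterov's extrapolation to two-block ADMM. Li, Fang and Lin \cite{LFL} and
Tran-Dinh \cite{TD} analyzed accelerated quadratic penalty methods. Sabach and
Teboulle \cite{ST} gave a short unified analysis of a different family of
methods, whose output is a running average of subproblem solutions. The recent
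extension \cite{ZSPY} also treats the last subproblem solution, under a
condition on the primal step that is verified there for the proximal augmented
Lagrangian method.

Zhang, Xia and Li \cite{ZXL} proved non-ergodic $O(1/k)$ and $O(1/k^2)$ rates
for all three problems; see \cite{ZXL2} for further methods with an $O(1/k)$
rate. Their main result is spread over three framework lemmas and the
verification of their hypotheses for each method
\cite[Sections 3--5 and Appendix]{ZXL}. Each verification introduces a
predicted multiplier, assembles a primal-dual variational inequality, and
checks three convergence conditions for block matrices $Q^k$, $M^k$, $H^k$,
$G^k$ and $H_0^k$. We know of no other proof that covers all of these methods.

\medskip\noindent{\bf Contributions.}
We prove the rates of \cite{ZXL}, for all the methods and parameters allowed
there, without these constructions. The methods are instances of one scheme.
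In particular, ``correcting the multiplier once'' and ``twice'' give the same
primal iterates. For this scheme, one expansion of squares in tail sums handles
any number of blocks (Lemma~\ref{sweep}). Convexity then gives one inequality
(Lemma~\ref{step}), and each rate follows by multiplying it by a scalar. In the
Lipschitz gradient case, a single sharp condition replaces the two parameter
conditions of \cite{ZXL}.

Several ingredients are borrowed. The closest argument is that of Tran-Dinh
\cite[Theorem 1]{TD}: our potential for a growing penalty extends his two-block
potential. Zhang, Xia and Li noticed that their ``twice'' methods with a growing
penalty are penalty methods, although they do not derive their rates from this.
The shift of the multiplier that links ``once'' and ``twice'' appears in
\cite[Section 3]{LL}. Our $V^k$ is the usual quadratic form for back
substitution \cite{HTY,ZXL} in other coordinates, and a similar chain of
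variables occurs in \cite{MT}. Combining two subgradient inequalities is
standard in acceleration \cite{BT}, and the common exponent $p$ is from
\cite{ST}. The use of a Lipschitz gradient to control the multiplier follows
\cite{TY,ZXL}.

\medskip\noindent{\bf Outline.}
Section~\ref{S2} states the scheme and the main theorem, which is proved in
Sections~\ref{S3} and~\ref{S4}. Section~\ref{S5} applies it to the methods of
\cite{ZXL} and also recovers the abstract lemmas of that paper.

\medskip\noindent{\bf Notation.}
We write $\|x\|_D^2=x^TDx$ and $\Omega=\{x\in\operatorname{dom}f:Ax=b\}$. The
extreme eigenvalues of a symmetric matrix $D$ are $\sigma_{\min}(D)$ and
$\sigma_{\max}(D)$. For such a matrix,
\begin{equation}\label{three}
2(u-v)^TD(u-w)=\|u-w\|_D^2-\|v-w\|_D^2+\|u-v\|_D^2 .
\end{equation}

\begin{definition}\label{sc}
Let $S\succeq0$. A convex function $h$ is \emph{$S$-strongly convex} if
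$h(y)\ge h(x)+g^T(y-x)+\frac12\|y-x\|_S^2$ for all $x,y$ and
$g\in\partial h(x)$. The case $S=0$ imposes no restriction.
\end{definition}

\begin{definition}\label{sm}
Let $L>0$. A differentiable convex function $h$ is \emph{$L$-smooth} if
$\nabla h$ is $L$-Lipschitz. Equivalently \cite[Theorem 2.1.5]{Nes},
$h(y)\ge h(x)+\nabla h(x)^T(y-x)+\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2$ for
all $x,y$.
\end{definition}

\section{Preparations}\label{S2}
Fix $x'\in\Omega$ and $\lambda\in\mathbb R^l$. The residual and the gap of an
iterate $x^k$ are
\[
r^k=Ax^k-b,\qquad \Delta^k=f(x^k)-f(x')-\lambda^Tr^k .
\]
If $(x',\lambda)$ is a saddle point $(x^*,\lambda^*)$ of the Lagrangian
$f(x)-\lambda^T(Ax-b)$, then $\Delta^k\ge0$ and
$A_i^T\lambda^*\in\partial f_i(x_i^*)$ for every $i$.

For $p\in\{1,2\}$, define positive weights $t_k=1/\tau_k$ by
\begin{equation}\label{C}
t_{k-1}^p=(1-\tau_k)t_k^p=t_k^p-t_k^{p-1},\qquad t_{-1}>1 .
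\end{equation}
Thus $t_k=t_{k-1}+1$ if $p=1$, and $t_k=\frac12+(\frac14+t_{k-1}^2)^{1/2}$ if
$p=2$. In both cases
\begin{equation}\label{growth}
1/p\le t_k-t_{k-1}\le1,\qquad t_{k-1}\ge1+k/p .
\end{equation}

\subsection{One scheme for the three problems}
The scheme uses penalty parameters $\beta_k>0$ and starts from any
$x^0,\bar x^0,\lambda^0$. As in \cite{ZXL}, the subproblems are assumed to have
solutions. We may take $x^0\in\operatorname{dom}f$, since otherwise we count
from $x^1$.

\begin{framed}
\noindent{\bf[Prediction step.]} Set
\begin{equation}\label{hat}
\hat x^k=(1-\tau_k)x^k+\tau_k\bar x^k,\qquad
\hat\lambda^k=\lambda^k-(\theta-1)(1-\tau_k)\beta_kr^k .
\end{equation}
For $j=1,\dots,m$ in turn, let $x_j^{k+1}$ minimize
\begin{equation}\label{sub}
f_j(x_j)-(\hat\lambda^k)^TA_jx_j+\frac{\beta_k}2
\Big\|\sum_{i<j}A_ix_i^{k+1}+A_jx_j+\sum_{i>j}A_i\hat x_i^k-b\Big\|^2,
\end{equation}
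with $\frac{\beta_k}2\|x_m-\hat x_m^k\|_E^2
+\frac{1-\tau_k}{2\tau_k}\|x_m-x_m^k\|_S^2$ added when $j=m$.
Define $\wt x^k$ by
\begin{equation}\label{tilde}
x^{k+1}=(1-\tau_k)x^k+\tau_k\wt x^k .
\end{equation}
{\bf[Correction step.]} Update $\bar x^k$ and $\lambda^k$ so that
\begin{gather}
\sum_{i\ge j}A_i(\bar x_i^{k+1}-\bar x_i^k)
=\gamma A_j(\wt x_j^k-\bar x_j^k),\qquad j=2,\dots,m,\label{back}\\
\lambda^{k+1}=\lambda^k-\gamma\big[\beta_k-(1-\tau_{k+1})\beta_{k+1}\big]r^{k+1}.
\label{mult}
\end{gather}
\end{framed}

The remaining parameters depend on the problem.
\begin{itemize}
\item For \eqref{P1} and \eqref{P2}, take $\gamma=1$ and
$\bar x^{k+1}=\wt x^k$, which satisfies \eqref{back}. Take any $E,S\succeq0$
such that $f_m$ is $S$-strongly convex. Put $\theta=2$ and $K=E$ for
\eqref{P1}, and $\theta=1$ and $K=E+A_2^TA_2$ for \eqref{P2}.
\item For \eqref{P3}, take $\gamma\in(0,1]$, $\theta=1$ and $E=S=0$. Here
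$\bar x^k$ enters only through $A_2\bar x_2^k,\dots,A_m\bar x_m^k$. As usual,
these symbols denote stored vectors of $\mathbb R^l$, which \eqref{back}
updates in the order $j=m,\dots,2$. No rank condition is needed.
\end{itemize}

\begin{theorem}\label{main}
Let $\beta>0$. The scheme \eqref{hat}--\eqref{mult} has the following rates.
\begin{itemize}
\item[\rm(i)] For \eqref{P1}, \eqref{P2} or \eqref{P3}, let $p=1$ and
$\beta_k=\beta t_k$. Then $\Delta^k\le O(1/k)$ for every $x'\in\Omega$ and
$\lambda\in\mathbb R^l$.
\item[\rm(ii)] For \eqref{P1} or \eqref{P2}, let $p=2$, $\beta_k=\beta t_k^2$
and $\beta t_{k+1}K\preceq t_kS$ for all $k\ge0$. Then $\Delta^k\le O(1/k^2)$
for every $x'\in\Omega$ and $\lambda\in\mathbb R^l$.
\item[\rm(iii)] For \eqref{P3}, let $p=2$ and $\beta_k=\beta$. Suppose that
$f_m$ is $L$-smooth and
\begin{equation}\label{thr}
(2\gamma-1)\,\beta\,\sigma_{\min}(A_mA_m^T)\ge L .
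\end{equation}
Then $\Delta^k=O(1/k^2)$ for every saddle point $(x',\lambda)=(x^*,\lambda^*)$.
\end{itemize}
\end{theorem}

The restriction to a saddle point in (iii) is also made in
\cite[Theorem 5.4]{ZXL}. Remark~\ref{sharp} shows that it cannot be dropped.

\section{One inequality and the $O(1/k)$ non-ergodic convergence rate}\label{S3}

\subsection{The sweep in tail sums}
Define
\[
s_j^k=\sum_{i>j}A_i(\bar x_i^k-x_i'),\qquad
V^k=\frac1\gamma\sum_{j=1}^{m-1}\|s_j^k\|^2+\|\bar x_m^k-x_m'\|_E^2,
\]
so that $s_m^k=0$. Within iteration $k$ we write
\[
y_j=A_j(\wt x_j^k-x_j'),\qquad d_j=y_1+\dots+y_j+s_j^k,\qquad
\wt r^k=A\wt x^k-b=\sum_{j=1}^my_j .
\]

\begin{lemma}\label{sweep}
We have
\[
2\sum_{j=1}^my_j^Td_j+2(\wt x_m^k-\bar x_m^k)^TE(\wt x_m^k-x_m')
\ \ge\ \theta\|\wt r^k\|^2+V^{k+1}-V^k .
\]
\end{lemma}

\begin{proof}
Since $A_j(\wt x_j^k-\bar x_j^k)=y_j+s_j^k-s_{j-1}^k$, equation \eqref{back}
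says that
\[
s_{j-1}^{k+1}=(1-\gamma)s_{j-1}^k+\gamma(y_j+s_j^k),\qquad j=2,\dots,m .
\]
By convexity of $\|\cdot\|^2$,
\begin{equation}\label{conv}
\|y_j+s_j^k\|^2-\|s_{j-1}^k\|^2
\ge\frac1\gamma\big(\|s_{j-1}^{k+1}\|^2-\|s_{j-1}^k\|^2\big).
\end{equation}
Expanding the squares and using $s_m^k=0$ gives
\begin{align*}
2\sum_{j=1}^my_j^Td_j
&=\|\wt r^k\|^2+\sum_{j=1}^m\big(\|y_j+s_j^k\|^2-\|s_j^k\|^2\big)\\
&=\|\wt r^k\|^2+\|y_1+s_1^k\|^2
+\sum_{j=2}^m\big(\|y_j+s_j^k\|^2-\|s_{j-1}^k\|^2\big).
\end{align*}
The first two terms add up to at least $\theta\|\wt r^k\|^2$, because
$\theta=2$ only if $m=1$, and then $y_1+s_1^k=\wt r^k$. Apply \eqref{conv} to
the last sum. Apply \eqref{three} to the term with $E$, noting that
$\bar x^{k+1}=\wt x^k$ whenever $E\ne0$.
\end{proof}

\subsection{The inequality for one iteration}
Let $\psi_k(r)=-(\lambda^k)^Tr+\frac{\theta\beta_k}2\|r\|^2$, so that
$f(x)+\psi_k(Ax-b)$ is an augmented Lagrangian.

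\begin{lemma}\label{step}
For every $k\ge0$,
\begin{equation}\label{key}
\begin{aligned}
&f(x^{k+1})-f(x')+\psi_k(r^{k+1})+\frac{\tau_k^2\beta_k}2V^{k+1}
+\frac{\tau_k}2R^k\\
&\qquad\le(1-\tau_k)\big[f(x^k)-f(x')\big]+\psi_k\big((1-\tau_k)r^k\big)
+\frac{\tau_k^2\beta_k}2V^k,
\end{aligned}
\end{equation}
with a number $R^k\ge\|\wt x_m^k-x_m'\|_S^2+\|\wt x_m^k-x_m^{k+1}\|_S^2$. If
$S=0$ and $f_m$ is $L$-smooth, then also
$R^k\ge\frac1L\|\nabla f_m(x_m^{k+1})-\nabla f_m(x_m')\|^2$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_k$ and
$\mu=\hat\lambda^k-(1-\tau)\beta_kr^k=-\nabla\psi_k((1-\tau)r^k)$. By
\eqref{hat} and \eqref{tilde}, the vector inside the norm in \eqref{sub} equals
$(1-\tau)r^k+\tau d_j$ at the minimizer. Moreover,
$x^{k+1}-\hat x^k=\tau(\wt x^k-\bar x^k)$ and
$\frac{1-\tau}\tau(x^{k+1}-x^k)=\wt x^k-x^{k+1}$. The optimality conditions
therefore give $g_j\in\partial f_j(x_j^{k+1})$, where
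\begin{align*}
g_j&=A_j^T(\mu-\tau\beta_kd_j)\qquad(j<m),\\
g_m&=A_m^T(\mu-\tau\beta_kd_m)-\tau\beta_kE(\wt x_m^k-\bar x_m^k)
-S(\wt x_m^k-x_m^{k+1}).
\end{align*}
Put
\[
B=f_m(x_m')-f_m(x_m^{k+1})-g_m^T(x_m'-x_m^{k+1}),\qquad
R^k=2B+2(\wt x_m^k-x_m^{k+1})^TS(\wt x_m^k-x_m').
\]
The first bound on $R^k$ follows from Definition~\ref{sc} and \eqref{three}.
The second follows from Definition~\ref{sm}.

Add the subgradient inequalities for $g=(g_1,\dots,g_m)$ at the points $x^k$
and $x'$, with weights $1-\tau$ and $\tau$, and keep the slack $B$. By
\eqref{tilde} and then Lemma~\ref{sweep},
\begin{align*}
f(x^{k+1})-(1-\tau)f(x^k)-\tau f(x')
&\le\tau g^T(\wt x^k-x')-\tau B\\
&\le\tau\mu^T\wt r^k-\frac{\theta\tau^2\beta_k}2\|\wt r^k\|^2
-\frac{\tau^2\beta_k}2(V^{k+1}-V^k)-\frac\tau2R^k .
\end{align*}
Since $\psi_k$ is quadratic and $r^{k+1}=(1-\tau)r^k+\tau\wt r^k$, the first
two terms on the last line equal $\psi_k((1-\tau)r^k)-\psi_k(r^{k+1})$.
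\end{proof}

\subsection{Growing penalty}
Let $\beta_k=\beta t_k^p$, with $p=1$ or $2$. By \eqref{C}, the bracket in
\eqref{mult} vanishes, so $\lambda^k=\lambda^0$ for all $k$. Set
$e^k=t_{k-1}^pr^k$ and
\[
\cE^k=t_{k-1}^p\big[f(x^k)-f(x')\big]-(\lambda^0)^Te^k
+\frac{\theta\beta}2\|e^k\|^2+\frac\beta2t_k^{2p-2}V^k .
\]
Multiplied by $t_k^p$, inequality \eqref{key} reads
\begin{equation}\label{E}
\cE^{k+1}-\cE^k\le\frac\beta2\big(t_{k+1}^{2p-2}-t_k^{2p-2}\big)V^{k+1}
-\frac12t_k^{p-1}R^k .
\end{equation}
Whenever $\cE^k\le\cE^0$, we have
\begin{equation}\label{rate}
t_{k-1}^p\Delta^k\le\cE^0+(\lambda^0-\lambda)^Te^k-\frac{\theta\beta}2\|e^k\|^2
\le\cE^0+\frac{\|\lambda-\lambda^0\|^2}{2\theta\beta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
For $p=1$, the right side of \eqref{E} is $-R^k/2\le0$. Hence \eqref{rate}
holds, and $t_{k-1}\ge k+1$.
\end{proof}

\section{The $O(1/k^2)$ non-ergodic convergence rates}\label{S4}
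In this section $p=2$, so that $t_{k+1}^2-t_k^2=t_{k+1}$.

\subsection{A strongly convex block}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
For \eqref{P1} and \eqref{P2} we have $V^{k+1}=\|\wt x_m^k-x_m'\|_K^2$. Since
$\beta t_{k+1}K\preceq t_kS$, inequality \eqref{E} gives
\begin{equation}\label{E2}
\cE^{k+1}-\cE^k\le-\tfrac12t_k\|\wt x_m^k-x_m^{k+1}\|_S^2\le0 .
\end{equation}
Hence \eqref{rate} holds, and $t_{k-1}^2\ge(k+2)^2/4$.
\end{proof}

\begin{rem}
Suppose that a saddle point exists, and take $x'=x^*$ in (i) or (ii). As
$\cE^0$ does not depend on $\lambda$, we may maximize \eqref{rate} over
$\|\lambda-\lambda^*\|\le1$. This shows that $\|r^k\|$ and $|f(x^k)-f(x^*)|$
are both $O(1/k^p)$. Also
$\cE^k\ge-\|\lambda^*-\lambda^0\|^2/(2\theta\beta)$, so in case (ii) summing
\eqref{E2} gives $\sum_kt_k(t_k-1)^2\|x_m^{k+1}-x_m^k\|_S^2<\infty$. Therefore
$\min_{i\le k}\|x_m^{i+1}-x_m^i\|_S^2=O(1/k^4)$. For \eqref{P1}, this is the
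by-product noted in \cite[Section 4.1]{ZXL}.
\end{rem}

\subsection{A block with Lipschitz gradient}
With a constant penalty the multiplier moves, and we complete the square in
$\psi_k$ to follow it.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Put $\kappa=(1-\gamma)\beta$ and
$w^k=\lambda^k-\lambda^*-\gamma\beta(1-\tau_k)r^k$. By \eqref{mult},
$w^{k+1}=\lambda^k-\lambda^*-\gamma\beta r^{k+1}$. Up to a term independent of
$r$,
\[
\psi_k(r)+(\lambda^*)^Tr
=\frac1{2\gamma\beta}\|\lambda^k-\lambda^*-\gamma\beta r\|^2+\frac\kappa2\|r\|^2 .
\]
Substitute this into both sides of \eqref{key}, cancel that term, and multiply
by $2t_k^2$. The right side becomes a sum of nonnegative terms,
\[
\cF^k=2t_{k-1}^2\Delta^k+\frac{t_k^2}{\gamma\beta}\|w^k\|^2
+\kappa(t_k-1)^2\|r^k\|^2+\beta V^k .
\]
Comparing the left side with $\cF^{k+1}$ and using
$t_k^2-(t_{k+1}-1)^2=t_{k+1}-1$, we get
\begin{equation}\label{F}
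\cF^{k+1}-\cF^k\le\frac{t_{k+1}}{\gamma\beta}\|w^{k+1}\|^2
-(t_{k+1}-1)\kappa\|r^{k+1}\|^2-t_kR^k .
\end{equation}

The last subproblem gives
$\nabla f_m(x_m^{k+1})=A_m^T(\lambda^k-\beta r^{k+1})$. Hence
$\nabla f_m(x_m^{k+1})-\nabla f_m(x_m^*)=A_m^T(w^{k+1}-\kappa r^{k+1})$.
Condition \eqref{thr} says that $\gamma\beta-\kappa>0$ and
$\sigma_{\min}(A_mA_m^T)/L\ge1/(\gamma\beta-\kappa)$. By Lemma~\ref{step} and
the Cauchy--Schwarz inequality,
\[
R^k+\kappa\|r^{k+1}\|^2
\ge\frac{\|w^{k+1}-\kappa r^{k+1}\|^2}{\gamma\beta-\kappa}+\kappa\|r^{k+1}\|^2
\ge\frac{\|w^{k+1}\|^2}{\gamma\beta}.
\]
Since $t_k\ge t_{k+1}-1$, inequality \eqref{F} yields
\[
\cF^{k+1}-\cF^k\le\frac{\|w^{k+1}\|^2}{\gamma\beta}\le\tau_{k+1}^2\cF^{k+1}.
\]
By \eqref{growth},
$\prod_{i\ge1}(1-\tau_i^2)\ge\prod_{j\ge4}(1-4/j^2)=3/10$. Thus
$2t_{k-1}^2\Delta^k\le\cF^k\le\frac{10}3\cF^0$.
\end{proof}

\begin{rem}\label{sharp}
Condition \eqref{thr} is sharp. Take two scalar blocks with $A_1=A_2=1$ and
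$b=0$. Let $f_1$ be the indicator function of $\{0\}$, let
$f_2(x_2)=Lx_2^2/2$, and let $\lambda^0=1$. The saddle point is the origin. The
scheme gives $r^{k+1}=x_2^{k+1}=\lambda^k/(L+\beta)$ and
$\lambda^{k+1}=(1-q\tau_{k+1})\lambda^k$, where $q=\gamma\beta/(L+\beta)<1$.
By Bernoulli's inequality and \eqref{C},
\[
\lambda^k\ge\prod_{i=1}^k(1-\tau_i)^q=(t_0/t_k)^{2q}.
\]
So the gap at the saddle point is at least a positive multiple of $k^{-4q}$,
and $4q<2$ exactly when \eqref{thr} fails. The gap at $(x',\lambda)=(0,-1)$ is
at least a positive multiple of $k^{-2q}$, so it is never $O(1/k^2)$.
\end{rem}

\section{Applications}\label{S5}
We now recover the rates in the form given in \cite{ZXL}. The proofs are in the
appendix.

\subsection{The methods of Zhang, Xia and Li}\label{S5.1}
We list together the methods for \eqref{P1} in \cite[Sections 3 and 4]{ZXL} and
the four algorithms for \eqref{P2} and \eqref{P3} in \cite[Section 5]{ZXL}.
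Their $\breve x^k$ is our $x^{k+1}$, and their conditions (C1) and (C2) are
\eqref{C} with $p=1$ and $p=2$. Let
$\varphi^k(x,\lambda)=-\lambda^T(Ax-b)+\frac{\beta_k}2\|Ax-b\|^2$. In every
method, $x_j^{k+1}$ minimizes\footnote{We read two points of \cite{ZXL} as the
proofs there do. The proximal norms in the two-block algorithms are squared,
and the multi-block correction acts on the vectors $A_i\bar x_i^k$.}
\begin{equation}\label{lin}
f_j(x_j)+x_j^T\nabla_{x_j}\varphi^k
(x_1^{k+1},\dots,x_{j-1}^{k+1},\hat x_j^k,\dots,\hat x_m^k,\hat\lambda^k)
+\frac{\beta_k}2\|x_j-\hat x_j^k\|_{D_j}^2,
\end{equation}
with $\frac{1-\tau_k}{2\tau_k}\|x_m-x_m^k\|_S^2$ added when $j=m$. Here
$D_j=A_j^TA_j$ for $j<m$, and $D_m=D$.

For \eqref{P1} and \eqref{P2}, $D$ is $A_m^TA_m$ or $\|A_m\|^2I$, and $f_m$ is
$\sigma I$-strongly convex with $\sigma\ge0$. The matrix $S$ is $\sigma I$ for
\eqref{P1} and $\sigma D/\sigma_{\max}(D)$ for \eqref{P2}. The extrapolated
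point is $\hat x^k=x^k+\tau_k(t_{k-1}-1)(x^k-x^{k-1})$.

For \eqref{P3}, $D=A_m^TA_m$, $S=0$, and $\hat x^k$ is as in \eqref{hat}. The
vector $(A_i\bar x_i^k)_{i\ge2}$ is increased by
$\gamma J^{-T}(A_i\wt x_i^k-A_i\bar x_i^k)_{i\ge2}$, where $J$ is block lower
triangular with every block on or below the diagonal equal to $I_l$.

The multiplier follows one of two rules. The step size $\eta$ lies in $(0,2]$
for \eqref{P1} and in $(0,1]$ for \eqref{P2}, and it equals $\gamma$ for
\eqref{P3}.

\begin{framed}
\noindent{\bf[Correcting twice.]} Take $\hat\lambda^k$ from \eqref{hat}, and set
\begin{equation}\label{twice}
\lambda^{k+1}=\lambda^k
-\eta\big[(1-\tau_k)\beta_kr^k-(1-\tau_{k+1})\beta_{k+1}r^{k+1}\big]
-\eta\tau_k\beta_k\wt r^k .
\end{equation}
{\bf[Correcting once.]} Set
\begin{equation}\label{once}
\hat\lambda^k=\bar\lambda^k+(\eta+1-\theta)(1-\tau_k)\beta_kr^k,\qquad
\bar\lambda^{k+1}=\bar\lambda^k-\eta\tau_k\beta_k\wt r^k .
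\end{equation}
\end{framed}

\begin{theorem}[The rates of \cite{ZXL}]\label{app}
Let $\beta>0$ and use either rule. If $p=1$ and $\beta_k=\beta t_k$, then
$\Delta^k\le O(1/k)$ for all three problems. If $p=2$, then
$\Delta^k\le O(1/k^2)$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] The problem is \eqref{P1} with $D=A^TA$, and $\beta_k=\beta t_k^2$.
\item[\rm(b)] The problem is \eqref{P2}, or \eqref{P1} with $D=\|A\|^2I$.
Moreover $\beta_k=\beta t_k^2$, and
$\beta t_k^2+\sigma t_k/\sigma_{\max}(D)\ge\beta t_{k+1}^2$ for all $k$.
\item[\rm(c)] The problem is \eqref{P3}, $f_m$ is $L$-smooth, and
$(x',\lambda)$ is a saddle point. Moreover $\beta_k=\beta$,
$(1-\gamma)\beta\le1$, and for all $k$
\[
\frac{t_k^2}\beta+\sigma''t_k\ge\frac{t_{k+1}^2}\beta+\sigma''(1-\gamma)t_{k+1},
\quad\text{where}\quad
\sigma''=\frac{\sigma'}{1+\sigma'},\quad
\sigma'=\frac{\sigma_{\min}(A_mA_m^T)}L .
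\]
\end{itemize}
\end{theorem}

Theorems 5.1, 5.3, 5.4 and 5.6 of \cite{ZXL} reach these rates by showing that
particular matrices satisfy the convergence conditions of that paper. Our proof
bypasses those intermediate statements.

\subsection{The abstract frameworks}
Lemmas 3.1, 4.1 and 4.2 of \cite{ZXL} concern arbitrary sequences that satisfy
a prediction-correction framework. They are not used above. For completeness we
prove them too, by the argument of \cite{ZXL} carried out once for general
$\beta_k$.

Let $x^k$ and $\wt x^k$ satisfy \eqref{tilde}. Let $c\ge0$, let $\beta_k>0$ for
$k\ge-1$, and put $c_k=c\,t_k^{p-1}(1-\tau_k)\beta_k$. The term
$(u'-\wt u^k)^TF(\wt u^k)$ of \cite{ZXL} equals $\lambda^T\wt r^k$, and
$t_k^{p-1}\wt r^k=t_k^pr^{k+1}-t_{k-1}^pr^k$. Hence, at the test point, the
prediction and correction steps of \cite{ZXL} read
\begin{equation}\label{PS}
\begin{gathered}
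t_{k-1}^p\Delta^k-t_k^p\Delta^{k+1}-c_k(\wt r^k)^Tr^k
\ge t_k^{p-1}\big[(v'-\wt v^k)^TQ^k(v^k-\wt v^k)+\tfrac12\zeta_k\big],\\
v^{k+1}=v^k-M^k(v^k-\wt v^k).
\end{gathered}
\end{equation}
Here $v^k,\wt v^k,v'$ are vectors, and $\zeta_k\ge0$ stands for the term
$\sigma\|z^k-z'\|_R^2$ of \cite{ZXL}. The convergence conditions are
\begin{equation}\label{CC}
\begin{gathered}
Q^k=H^kM^k,\qquad G^k=(Q^k)^T+Q^k-(M^k)^TH^kM^k,\\
t_k^{p-1}\big(\|v^{k+1}-v'\|_{H^k}^2-\|v^k-v'\|_{H^k}^2
+\|v^k-\wt v^k\|_{G^k}^2+\zeta_k\big)\\
\ge W^{k+1}-W^k+\Theta^{k+1}-\Theta^k,
\end{gathered}
\end{equation}
where $W^k=\|v^k-v'\|_{H_0^k}^2$ with $H_0^k\succeq0$. As is tacit in
\cite{ZXL}, the matrix $H^k$ is symmetric.

\begin{theorem}\label{abs}
Suppose that \eqref{PS} and \eqref{CC} hold with
\begin{equation}\label{Theta}
\Theta^{k+1}-\Theta^k\ge c\,t_k^{p-2}\beta_k\|\wt r^k\|^2
-c\,t_{k-1}^p\big[\beta_{k-1}-(1-\tau_k)\beta_k\big]\|r^k\|^2 .
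\end{equation}
Then $\Delta^k\le O(1/k^p)$.
\end{theorem}

For $\beta_k=\beta t_k^p$ the bracket in \eqref{Theta} vanishes, and we obtain
Lemma 3.1 ($p=1$) and Lemma 4.1 ($p=2$) of \cite{ZXL}. For $p=2$ and
$\beta_k=\beta$ it equals $\tau_k\beta$, and we obtain their Lemma 4.2.

\appendix
\section{Proofs in Section~\ref{S5}}

\begin{proof}[Proof of Theorem~\ref{app}]
We first check that each method is an instance of \eqref{hat}--\eqref{mult}.
Since $\varphi^k$ is quadratic, the subproblems \eqref{lin} are the subproblems
\eqref{sub} with $E=D-A_m^TA_m\succeq0$, up to additive constants. For
\eqref{P1} and \eqref{P2}, $f_m$ is $S$-strongly convex because
$S\preceq\sigma I$. For these two problems, the point
$\bar x^k=x^k+(t_{k-1}-1)(x^k-x^{k-1})$ satisfies \eqref{hat} and
$\bar x^{k+1}=\wt x^k$. For \eqref{P3}, multiplying the correction by $J^T$
gives \eqref{back}.

The substitution $\lambda^k=\bar\lambda^k+\eta(1-\tau_k)\beta_kr^k$ turns
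\eqref{once} into \eqref{twice}, with the same $\hat\lambda^k$. Since
$(1-\tau_k)r^k+\tau_k\wt r^k=r^{k+1}$, rule \eqref{twice} is \eqref{mult} with
$\eta$ in place of $\gamma$. For \eqref{P3} we have $\eta=\gamma$. For
\eqref{P1} and \eqref{P2} we have $\beta_k=\beta t_k^p$, so both updates say
$\lambda^{k+1}=\lambda^k$.

It remains to check the hypotheses of Theorem~\ref{main} when $p=2$. In case
(a), $K=0$. In case (b), $S=\sigma D/\sigma_{\max}(D)$, and the assumption gives
$t_kS\succeq\beta t_{k+1}D\succeq\beta t_{k+1}K$. In case (c), the assumption
reads $\sigma''t_k\ge t_{k+1}\big(1/\beta+\sigma''(1-\gamma)\big)$. This forces
$\sigma''>0$, and $t_k<t_{k+1}$ then gives
\[
\gamma\beta>\frac1{\sigma''}=1+\frac1{\sigma'}\ge(1-\gamma)\beta+\frac1{\sigma'},
\]
which implies \eqref{thr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{abs}]
Expanding $v^{k+1}-v'=(v^k-v')-M^k(v^k-\wt v^k)$ gives
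\[
\|v^{k+1}-v'\|_{H^k}^2-\|v^k-v'\|_{H^k}^2+\|v^k-\wt v^k\|_{G^k}^2
=2(v'-\wt v^k)^TQ^k(v^k-\wt v^k).
\]
Put $N^k=c\,t_{k-1}^p\beta_{k-1}\|r^k\|^2$. Squaring
$r^{k+1}=(1-\tau_k)r^k+\tau_k\wt r^k$ and using \eqref{Theta} gives
\[
N^{k+1}-N^k\le2c_k(\wt r^k)^Tr^k+\Theta^{k+1}-\Theta^k .
\]
By \eqref{PS} and \eqref{CC}, the sequence $2t_{k-1}^p\Delta^k+N^k+W^k$ is
therefore nonincreasing. Since $N^k,W^k\ge0$, the rate follows from
\eqref{growth}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative
shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging
Sci., 2 (2009), pp. 183--202.

\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan, \emph{The direct extension of
ADMM for multi-block convex minimization problems is not necessarily
convergent}, Math. Program., 155 (2016), pp. 57--79.

\bibitem{GM} D. Gabay and B. Mercier, \emph{A dual algorithm for the solution
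of nonlinear variational problems via finite element approximation}, Comput.
Math. Appl., 2 (1976), pp. 17--40.

\bibitem{HTY} B. He, M. Tao and X. Yuan, \emph{Alternating direction method
with Gaussian back substitution for separable convex programming}, SIAM J.
Optim., 22 (2012), pp. 313--340.

\bibitem{HY} B. He and X. Yuan, \emph{On the $O(1/n)$ convergence rate of the
Douglas--Rachford alternating direction method}, SIAM J. Numer. Anal., 50
(2012), pp. 700--709.

\bibitem{Hes} M. R. Hestenes, \emph{Multiplier and gradient methods}, J. Optim.
Theory Appl., 4 (1969), pp. 303--320.

\bibitem{LFL} H. Li, C. Fang and Z. Lin, \emph{Convergence rates analysis of
the quadratic penalty method and its applications to decentralized distributed
optimization}, arXiv:1711.10802.

\bibitem{LL} H. Li and Z. Lin, \emph{Accelerated alternating direction method
of multipliers: an optimal $O(1/K)$ nonergodic analysis}, arXiv:1608.06366.

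\bibitem{MT} Y. Malitsky and M. K. Tam, \emph{Resolvent splitting for sums of
monotone operators with minimal lifting}, arXiv:2108.02897.

\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization:
A Basic Course}, Kluwer, 2004.

\bibitem{ST} S. Sabach and M. Teboulle, \emph{Faster Lagrangian-based methods
in convex optimization}, arXiv:2010.14314.

\bibitem{TY} W. Tian and X. Yuan, \emph{An alternating direction method of
multipliers with a worst-case $O(1/n^2)$ convergence rate}, Math. Comp., 88
(2019), pp. 1685--1713.

\bibitem{TD} Q. Tran-Dinh, \emph{Proximal alternating penalty algorithms for
nonsmooth constrained convex optimization}, arXiv:1711.01367.

\bibitem{ZSPY} B. Zhang, H. Song, X. Pang and Y. Yang, \emph{A Lagrangian
framework with faster ergodic and nonergodic convergence rates for convex
optimization}, arXiv:2612.04964.

\bibitem{ZXL} T. Zhang, Y. Xia and S. Li, \emph{Lagrangian-based methods in
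convex optimization: prediction-correction frameworks with non-ergodic
convergence rates}, arXiv:2304.02459.

\bibitem{ZXL2} T. Zhang, Y. Xia and S. Li, \emph{Solving separable convex
optimization problems: faster prediction-correction framework}, Optimization
Online, January 2024.

\end{thebibliography}
\end{document}
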